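# Tight Slate-Size and Accuracy Bounds for Mixtures of Multinomial Logits with Known Mixing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform mixture of two multinomial logits (MNLs) is determined by its behavior on slates of size at most 3, whereas a mixture with weights $(2/3,1/3)$ need not be. We find how far this phenomenon extends, for every number $k$ of components and every known vector of mixing weights. The answer depends on an integer $r\in[k-1,2k-2]$ that measures how well the prefix sums of two orderings of the mixing weights can interlace.

To determine the choice probabilities on all slates of an $n$-item universe, slates of size $r+2$ are necessary when $n\ge r+2$, and sufficient when $n>(r+2)4^k$. This size is $k+1$ for the uniform mixture and for no other, and it is $2k$ whenever the smallest mixing weight is unique. If slates of size at most $c$, where $2k\le c\le n$, are observed with additive error, then error of order $(c/n)^{r+1}$ is necessary and sufficient to predict all slates to within a small constant. Such prediction requires $\Omega((n/c)^{2r+1})$ sampled choices. Our upper bounds are information-theoretic.

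## 1. Introduction

This paper asks how much small slates reveal about a mixture of multinomial logits. An MNL gives each of $n$ items a positive weight, and chooses from a slate of items in proportion to these weights. A mixture first draws one of $k$ MNLs according to a vector $\mu$ of mixing weights. Mixtures can approximate every random utility model (McFadden & Train, 2000), and are a standard description of a heterogeneous population.

Chierichetti et al. (2018) proved that slates of sizes 2 and 3 determine a mixture with $\mu=(1/2,1/2)$. They also showed that slates of size 2 are not enough, and that even slates of size 3 fail when $\mu=(2/3,1/3)$. The second failure is puzzling. When $\mu$ is known, the two problems have the same number of unknowns and the same number of equations. Some property of the numbers in $\mu$ must therefore decide how large the slates have to be. We identify this property.

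**An example.** Take three populations of relative sizes $2,2,3$. In this order, the proper prefix sums are $2,4$. In the order $3,2,2$, they are $3,5$. The increasing sequence $2,3,4,5$ alternates between the two lists and has length 4. For relative sizes $1,1,2$, the longest such sequence has length 3, and for $1,1,1$ it has length 2. We show that on large universes these three mixtures need slates of size exactly 6, 5, and 4, respectively.

**Our results.** Let $r=\mathrm{alt}(\mu)$ be the length of the longest alternating sequence of this kind (Definition 1). We compare mixtures that have the same mixing vector $\mu$, and constants may depend on $\mu$.

- *Slate size.* For every $n\ge r+2$, two mixtures can agree on all slates of size at most $r+1$ and differ on a slate of size $r+2$ (Theorem 6). If $n>(r+2)4^k$, agreement on slates of size at most $r+2$ forces agreement on all slates. Under a no-ties condition, it also forces the parameters to agree (Theorem 10).
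- *Accuracy.* Two mixtures can be within $(2c/n)^{r+1}$ in total variation on all slates of size at most $c$, and a constant apart on the full slate (Theorem 7). Conversely, if $2k\le c\le n$, mixtures that are within $\delta$ on these slates are within $O((n/c)\,\delta^{1/(r+1)})$ on every slate (Theorem 11). This requires no separation or boundedness of the item weights.
- *Samples.* Predicting the full slate to within a small constant takes $\Omega((n/c)^{2r+1})$ choices from slates of size at most $c$, even adaptively (Corollary 8).

Thus, on large universes, slates of size $k+1$ determine all the choice probabilities of a uniform mixture, and this statement fails for every other mixing vector. The table lists the main cases, with the last two columns stated for constant $c\ge 2k$.

| Mixing weights | $r$ | Slate size (large $n$) | Tolerable error | Samples |
|---|---|---|---|---|
| $k=2$, uniform | $1$ | $3$ | $\Theta(n^{-2})$ | $\Omega(n^3)$ |
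| $k=2$, any other | $2$ | $4$ | $\Theta(n^{-3})$ | $\Omega(n^5)$ |
| uniform | $k-1$ | $k+1$ | $\Theta(n^{-k})$ | $\Omega(n^{2k-1})$ |
| unique smallest weight | $2k-2$ | $2k$ | $\Theta(n^{-(2k-1)})$ | $\Omega(n^{4k-3})$ |

The lower bounds use one special item among identical ones. Their difficulty is to match $r$ moments when all the masses are prescribed. The upper bounds show that no arrangement of different items is harder than this one. Their main tool is a cloning lemma: outside a bounded exceptional set, any item may be placed in a slate several times, and two mixtures that agree on real slates also agree on these imaginary ones.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 develops the basic properties of $\mathrm{alt}(\mu)$. The lower bounds are in Section 5, and the matching upper bounds are in Section 6.

## 2. Related Work

The closest work is Chierichetti et al. (2018), from whose Theorem 3 we take the device of a single special item. Their supplementary material also gives lower bounds for $k$ components. We claim no novelty for the two extreme slate-size lower bounds, namely $k+1$ for uniform weights and $2k$ when the mixing weights may be chosen freely. Our contribution is the exact value for each prescribed $\mu$, including the upper bound for uniform mixtures.

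Tang (2020) and Zhang et al. (2022) proved that mixtures of two MNLs are identifiable outside a set of parameters of measure zero. Our bounds concern the worst case. Zhao et al. (2016) studied full rankings, and showed that mixtures of $k$ Plackett–Luce models are not identifiable on $2k-1$ or fewer items.

Chierichetti et al. (2026) learn a single MNL on all slates, to constant error, from $O(n\log n)$ choices between pairs. They also show that additive estimates for pairs must have error $O(1/n)$ to be useful on all slates, which corresponds to the case $k=1$ of Theorem 7. Corollary 8 shows that near-linear sample complexity from bounded slates is impossible already for two components.

For distributions on the line, $2k-1$ moments determine $k$ atoms (Lindsay, 1989), and $k$ moments suffice if the masses are equal. Hundrieser et al. (2025) use the latter fact, and note that it fails for the masses $(3/4,1/4)$. Counting sign changes against a Chebyshev system is classical (Karlin & Studden, 1966). Our Lemma 5 is a prescribed-height relative of the theorem of Hobby & Rice (1965), and Lemma 13 is in the spirit of the moment comparison bounds of Wu & Yang (2020). The maximum-volume bases in Lemma 9 are the barycentric spanners of Awerbuch & Kleinberg (2008). We prove the forms of these tools that we need.

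## 3. Preliminaries

A *slate* is a non-empty subset of $[n]$. Fix a vector $\mu=(\mu_1,\dots,\mu_k)$ of positive numbers with sum 1. A *$\mu$-MNL* $\mathcal A$ consists of positive weight functions $a^1,\dots,a^k$ on $[n]$. Writing $a^t(T)=\sum_{j\in T}a^t_j$, item $i$ wins in the slate $T\ni i$ with probability
$$D^{\mathcal A}_T(i)=\sum_{t=1}^k\mu_t\,\frac{a^t_i}{a^t(T)}.$$
For two $\mu$-MNLs $\mathcal A,\mathcal B$, let
$$\delta_c=\max_{|T|\le c}\ \max_{I\subseteq T}\ \bigl|D_T^{\mathcal A}(I)-D_T^{\mathcal B}(I)\bigr|$$
be their largest total variation distance on a slate of size at most $c$.

An item $j$ is *separating* in $\mathcal A$ if the $k$ numbers $a^t_j/a^t([n])$ are distinct. For $k=2$, this says that $j$ is not equiweighted in the sense of Chierichetti et al. (2018).

**Definition 1.** The *cuts* of an ordering $\pi$ of $[k]$ are the sums $\mu_{\pi(1)}+\dots+\mu_{\pi(j)}$ for $1\le j<k$. An *alternation* is a sequence $\kappa_1<\dots<\kappa_\ell$ whose odd-indexed terms are cuts of one ordering, and whose even-indexed terms are cuts of a second, possibly equal, ordering. We write $\mathrm{alt}(\mu)$ for the greatest length of an alternation.

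Throughout, $r=\mathrm{alt}(\mu)$ and $m=2k$. The letter $C$ denotes a positive constant that depends only on $\mu$ and may change from line to line.

We index the components of two mixtures together by $t\in[m]$, with signed masses $\nu_t=\mu_t$ and $\nu_{k+t}=-\mu_t$ for $t\le k$. For $x\in\mathbb R^m$, put
$$\varphi_x(z)=\sum_{t:\,x_t\le z}\nu_t .$$
This is a difference of two distribution functions. For smooth $f$, integration by parts gives
$$\sum_t\nu_tf(x_t)=-\int\varphi_x(z)f'(z)\,dz.\tag{1}$$

All step functions below are right-continuous and have finitely many steps. A function has at least $\sigma\geq 1$ *sign changes* if it takes nonzero values of alternating signs at $\sigma+1$ increasing points.

## 4. Warmup

We first compute the range of $\mathrm{alt}(\mu)$.

**Observation 2.** *If the smallest entry of $\mu$ occurs $h$ times, then $2k-1-h\le r\le 2k-2$. Moreover, $r=k-1$ if and only if $\mu$ is uniform, and every value from $k-1$ to $2k-2$ occurs.*

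*Proof.* Two orderings have at most $2k-2$ cuts in total.

For the lower bound, sort $\mu$ increasingly and let $s_1<\dots<s_k=1$ be its prefix sums. Moving the first entry to the end gives the cuts $s'_j=s_{j+1}-\mu_1$. We have $s'_j=s_j$ for $j<h$, and $s_j<s_j'<s_{j+1}$ for $h\le j<k$. Hence
$$s_1,\dots,s_{h-1},\ s_h,s_h',\ \dots,\ s_{k-1},s'_{k-1}$$
is an alternation of length $2k-1-h$. In particular, $r\ge k$ unless $\mu$ is uniform.

Finally, let $\mu$ be proportional to $h$ ones and $k-h$ twos. All cuts are multiples of $1/(2k-h)$ lying in $(0,1)$, so $r=2k-1-h$. The case $h=k$ is the uniform vector. □

Alternations matter because they limit the sign changes of $\varphi_x$. We prove this in a form that also applies when the coordinates of $x$ fall into several balanced groups.

**Lemma 3.** *For every $x\in\mathbb R^m$, the function $\varphi_x$ has at most $r$ sign changes.*

*More generally, let $J_1,\dots,J_b$ be disjoint closed bounded intervals, possibly single points. Suppose that each contains a coordinate of $x$, that together they contain all coordinates, and that $\varphi_x=0$ outside them. Let $\sigma_l$ be the number of sign changes of $\varphi_x$ on $J_l$, and let $M=\sum_l(\sigma_l+1)$. Then either $M\le r+1$, or else $M=r+2$, $b\ge2$, and every $\sigma_l$ is odd.*

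*Proof.* The first statement is the case $b=1$ of the second.

Call the indices $t\le k$ *side A* and the others *side B*. Since $\varphi_x$ vanishes on both sides of $J_l$, the two sides have the same total mass in $J_l$. On each side, sort the indices with $x_t\in J_l$ by $x_t$. Call the proper non-empty prefix sums of their masses the *local cuts*.

Suppose $\sigma=\sigma_l\ge1$, and take points $z_1<\dots<z_{\sigma+1}$ of $J_l$ at which $\varphi_x$ alternates in sign. Let $\kappa_j>0$ be the larger of the two sides' masses in $J_l\cap(-\infty,z_j]$. The side that leads at $z_j$ strictly trails at $z_{j+1}$, so $\kappa_j<\kappa_{j+1}$. Thus $\kappa_1,\dots,\kappa_\sigma$ are local cuts that belong alternately to the two sides. Record the sides as an alternating word of length $\sigma_l$ in the letters A and B. If $\sigma_l=0$, the word is empty.

Reversing both local orders reverses the word. A word of even length can therefore be made to start with either letter.

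Now concatenate the local orders, arranging the $b$ groups in the same way on both sides. This gives two orderings of $\mu$. Each of the $b-1$ junctions is a cut of both orderings, so it can serve as either letter. In an alternating string, an odd word followed by a junction leaves the next required letter unchanged. An even word followed by a junction flips it.

If some word is even, we list first the odd words starting with A, then one even word, then the odd words starting with B, and then the remaining even words. This gives an alternation of length $\sum_l\sigma_l+b-1=M-1$. We get the same length if all words are odd and start with the same letter.

Otherwise, all words are odd and $b\ge2$. We list those starting with A before those starting with B, and skip the junction between the two kinds. This gives an alternation of length $M-2$. □

For $d,e\ge0$, let $V_{d,e}$ be the span of the following functions on $(0,\infty)$:
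$$1,z,\dots,z^{d-1},\qquad (z+1)^{-2},\dots,(z+e)^{-2}.$$

**Lemma 4.** *A nontrivial combination of these $d+e$ functions has fewer than $d+e$ positive zeros, counted with multiplicity. A nonzero step function with compact support in $(0,\infty)$ that is orthogonal to $V_{d,e}$ has at least $d+e$ sign changes.*

*Proof.* We first show, by induction on $e\geq1$, that for every $p\ge1$ a nontrivial sum $\sum_{q\le e}\lambda_q(z+q)^{-p}$ has fewer than $e$ positive zeros. This is clear if only $\lambda_e$ is nonzero. Otherwise, multiply by $(z+e)^p$ and differentiate. The result is
$$p(z+e)^{p-1}\sum_{q<e}\lambda_q(q-e)(z+q)^{-p-1},$$
so the induction hypothesis and Rolle's theorem apply.

A combination as in the lemma is either a polynomial of degree less than $d$, or becomes such a sum after $d$ differentiations. This proves the first claim.

Suppose the step function $\varphi$ has $\sigma<d+e$ sign changes, and choose $\sigma$ points at which they occur. Some subspace $V_{d',e'}\subseteq V_{d,e}$ has dimension $\sigma+1$, and so contains a nonzero $g$ vanishing at these points. By the first claim, these zeros are simple and $g$ has no others. Hence $g\varphi$ has constant sign and nonzero integral, a contradiction. □

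## 5. Lower Bounds

### 5.1. Matching Moments with Prescribed Masses

By Lemmas 3 and 4, a nonzero $\varphi_x$ with positive $x$ cannot be orthogonal to a space $V_{d,e}$ of dimension $r+1$. We show that dimension $r$ is always attained.

**Lemma 5.** *If $d+e=r$, there is an $x\in(1,2)^m$ with distinct coordinates such that $\varphi_x$ is orthogonal to $V_{d,e}$.*

*Proof.* The case $r=0$ is trivial, so let $r\geq1$, and let $g_1,\dots,g_r$ be a basis of $V=V_{d,e}$. Fix $z_0=5/4$ and $z_{r+1}=7/4$. Given heights $h=(h_0,\dots,h_r)$ and breakpoints $z_0<z_1<\dots<z_{r+1}$, let $\psi$ equal $(-1)^jh_j$ on $[z_j,z_{j+1})$ and zero elsewhere.

Let $\mathcal H$ be the set of $h\in(0,\infty)^{r+1}$ for which some choice of breakpoints makes $\psi$ orthogonal to $V$. We claim that $\mathcal H$ is the whole open orthant.

- *It is non-empty.* Fix any breakpoints. Orthogonality imposes $r$ homogeneous linear equations on $h\in\mathbb R^{r+1}$, so there is a nonzero solution. By Lemma 4, the resulting $\psi$ has $r$ sign changes. Hence $h$ or $-h$ is positive.
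- *It is open.* For $1\le j\le r$, the derivative of $\int\psi g_l$ with respect to $z_j$ is $(-1)^{j-1}(h_{j-1}+h_j)g_l(z_j)$. The matrix $(g_l(z_j))$ is invertible by Lemma 4, so the implicit function theorem applies.
- *It is closed in the orthant.* Let points of $\mathcal H$ converge to a positive $h$, and pass to a subsequence on which the breakpoints converge. The limiting step function is nonzero and orthogonal to $V$, so it has $r$ sign changes. Hence none of its $r+1$ steps has collapsed.

The claim follows because the orthant is connected.

Take an alternation $\kappa_1<\dots<\kappa_r$, and set $\kappa_0=0$ and $\kappa_{r+1}=1$. Apply the claim to $h_j=\kappa_{j+1}-\kappa_j$. The odd-indexed cuts divide the first ordering into consecutive groups. Place these groups of side A at $z_0,z_2,z_4,\dots$. Likewise, the even-indexed cuts divide the second ordering into groups, and we place these groups of side B at $z_1,z_3,\dots$.

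For the resulting $x$, the two distribution functions take the values $\kappa_j$ and $\kappa_{j+1}$ on $[z_j,z_{j+1})$, and side A leads exactly when $j$ is even. Thus $\varphi_x=\psi$.

To make the coordinates distinct, add a different small offset to each of them. By (1), the $r$ orthogonality equations are smooth in the offsets and in $z_1,\dots,z_r$. At zero offsets, their Jacobian in $z_1,\dots,z_r$ is the invertible matrix above. A small change in these breakpoints therefore restores the equations, and keeps different groups apart. □

### 5.2. Slate Size

**Theorem 6.** *For every $\mu$ and every $n\ge r+2$, there are two $\mu$-MNLs with $\delta_{r+1}=0$ and $\delta_{r+2}>0$. All their item weights lie in $[1,2]$, and every item is separating in both.*

*Proof.* Take $x$ from Lemma 5 for the space $V_{0,r}$. In component $t\in[m]$, give item 1 the weight $x_t$ and every other item the weight 1. The first $k$ components form $\mathcal A$ and the last $k$ form $\mathcal B$. All items are separating because the $x_t$ are distinct.

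Both mixtures are uniform on slates that omit item 1. On a slate consisting of item 1 and $q\ge1$ other items, the winning probabilities of each of those other items differ by
$$\sum_t\frac{\nu_t}{x_t+q}=\int\frac{\varphi_x(z)}{(z+q)^2}\,dz.$$
This vanishes for $q\le r$, so $\delta_{r+1}=0$. If it also vanished for $q=r+1$, Lemma 4 would give $\varphi_x$ at least $r+1$ sign changes, contrary to Lemma 3. □

### 5.3. Accuracy and Samples

We now make the special item about as heavy as all the others together.

**Theorem 7.** *For every $\mu$ there is an $\varepsilon_\mu>0$ with the following property. For every $n\ge2$, there are two $\mu$-MNLs that are at total variation distance $\varepsilon_\mu$ on the slate $[n]$, and that satisfy $\delta_c\le(2c/n)^{r+1}$ for all $c\le n$.*

*Proof.* Take $x$ from Lemma 5 for the space $V_{r,0}$. By (1), we have $\sum_t\nu_tx_t^p=0$ for $0\le p\le r$. In component $t$, give item 1 the weight $(n-1)/x_t$ and every other item the weight 1.

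Only slates containing item 1 matter. Suppose such a slate has $q\le c-1$ other items, and put $\theta=q/(n-1)\le c/n$. In component $t$, item 1 loses with probability
$$\frac{\theta x_t}{1+\theta x_t}=\sum_{p=1}^r(-1)^{p-1}(\theta x_t)^p+(-1)^r\frac{(\theta x_t)^{r+1}}{1+\theta x_t}.$$
Given that it loses, the winner is uniform among the other items. The polynomial part has the same mean in both mixtures, and the last fraction lies in $[0,(2\theta)^{r+1}]$. So the distance on this slate is at most $(2\theta)^{r+1}$.

On the full slate $\theta=1$. By (1), the distance there is
$$\varepsilon_\mu=\Bigl|\int\varphi_x(z)(z+1)^{-2}dz\Bigr|,$$
which does not depend on $n$. It is positive, since otherwise $\varphi_x$ would be orthogonal to $V_{r,1}$, contrary to Lemmas 3 and 4. □

An oracle that is allowed error $(2c/n)^{r+1}$ on slates of size at most $c$ can thus answer identically for the two mixtures. The same pair is also hard to distinguish by sampling.

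**Corollary 8.** *Suppose an algorithm knows $\mu$, adaptively samples choices from slates of size at most $c\le n$, and estimates $D_{[n]}$ for every $\mu$-MNL with total variation error less than $\varepsilon_\mu/2$, with probability at least $2/3$. Then it needs $\Omega((n/c)^{2r+1})$ samples in the worst case.*

*Proof.* Consider a slate as in the last proof, with $q\geq 1$. Let $P$ and $P'$ be the probabilities that item 1 loses under the two mixtures. Both lie in $[\theta/2,2/3]$. The Kullback–Leibler divergence of one sample is therefore at most
$$\frac{(P-P')^2}{P'(1-P')}\le\frac{6(2\theta)^{2r+2}}{\theta}\le12\,(2c/n)^{2r+1}.$$
On all other slates it is zero. The algorithm distinguishes the two mixtures, so its two transcript distributions are at total variation distance at least $1/3$. The chain rule and Pinsker's inequality give the bound. □

## 6. Matching Upper Bounds

The constructions above use many identical items, while a general mixture may have none. Section 6.1 shows that copies of an item can be simulated. Section 6.2 uses the copies to match Theorem 6. Section 6.3 matches Theorem 7, using a one-dimensional lemma that we prove in Section 6.4.

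Fix two $\mu$-MNLs $\mathcal A$ and $\mathcal B$. Let $u_{jt}$ be the weight of item $j$ in component $t\in[m]$, and write $u_j=(u_{j1},\dots,u_{jm})$.

### 6.1. Cloning Items

Let $\Lambda=(j_1,\dots,j_p)$ be a non-empty list of items, possibly with repetitions. Put $u_t(\Lambda)=\sum_l u_{j_lt}$, and use the same notation for sets. Define
$$\Delta(\Lambda)=\sum_t\nu_t\frac{u_{j_1t}}{u_t(\Lambda)},\qquad 
G(\Lambda)=\Delta(\Lambda)\prod_tu_t(\Lambda)=\sum_t\nu_tu_{j_1t}\prod_{t'\ne t}u_{t'}(\Lambda).$$
If $\Lambda$ has no repetitions, then $\Delta(\Lambda)$ is the difference between the two probabilities that $j_1$ wins in this slate.

**Lemma 9.** *For every slate $S$ and integer $s\ge1$, there is a non-empty $H\subseteq S$ with $|H|\le s2^m$ that has the following properties.*

*(a) For each $j\in S$, the vector $u_j$ is a combination of the vectors $u_i$, $i\in H$, with coefficients in $[-1,1]$.*

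*(b) Let $\Lambda$ be a list of at most $s$ items of $[n]$ in which only items of $S\setminus H$ are repeated. Then $G(\Lambda)$ is a combination, with coefficients in $[-1,1]$, of at most $2^{ms}$ values $G(\Lambda')$. Each $\Lambda'$ has the same length as $\Lambda$, has no repetitions, and uses only items from $\Lambda$ and $H$.*

*Proof.* If $|S|\le s2^m$, take $H=S$. Otherwise, associate with item $j$ the vector
$$\Phi_j=\Bigl(\prod_{t\in X}u_{jt}\Bigr)_{X\subseteq[m]}\in\mathbb R^{2^m}.$$

Choose disjoint sets $K_1,\dots,K_s\subseteq S$ in turn, as follows. Among the items not yet chosen, let $K_l$ index a basis of the span of their vectors $\Phi_j$, and take this basis to have maximum volume. Set $H=\bigcup_lK_l$.

By Cramer's rule, for every $j\in S\setminus H$ and every $l$, the vector $\Phi_j$ is a combination of $\{\Phi_i:i\in K_l\}$ with coefficients in $[-1,1]$. The coordinates with $|X|=1$ give (a).

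For (b), regard $G(\Lambda)$ as a function of the weight vector in one position of the list. It has degree at most one in each of the $m$ coordinates of that vector. Hence $G(\Lambda)$ is a multilinear function of $\Phi_{j_1},\dots,\Phi_{j_p}$.

Suppose that $q$ positions hold items of $S\setminus H$. The other positions hold at most $s-q$ items, all distinct, so at least $q$ of the sets $K_l$ contain none of them. Assign a different such set to each of the $q$ positions, and expand the vector in that position in the assigned basis. Each term of the expansion is a list without repetitions. □

Rescaling a component leaves $\Delta$ unchanged and multiplies all values of $G$ by a common factor. The conclusions of the lemma therefore survive rescaling.

### 6.2. Exact Answers

**Theorem 10.** *Let $n>(r+2)4^k$. If two $\mu$-MNLs $\mathcal A,\mathcal B$ agree on all slates of size at most $r+2$, then they agree on all slates.*

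*If, in addition, more than $(r+2)4^k$ items are separating in $\mathcal A$, then the two mixtures have the same components, up to scaling and a permutation that preserves the mixing weights.*

*Proof.* Let $s=r+2$, so that $s\ge k+1$ by Observation 2. Apply Lemma 9 with $S=[n]$. For the second statement, take $S$ to be the set of separating items instead. Pick $w\in S\setminus H$, and rescale the components so that $u_{wt}=1$ for all $t$.

By Lemma 9(b), $\Delta$ vanishes on every list of length at most $s$ that consists of a set $T$ and $q$ extra copies of $w$, in any order. So, whenever $|T|+q\le s$,
$$\sum_t\frac{\nu_t}{u_t(T)+q}=0\quad(q\ge1),\tag{2}$$
$$\sum_t\frac{\nu_tu_{it}}{u_t(T)+q}=0\quad(i\in T,\ q\ge0).\tag{3}$$

We prove by induction on $\ell=|T|$ that, for every $T\subseteq[n]$ and every function $f:\mathbb R\to\mathbb R$,
$$\sum_t\nu_tf(u_t(T))=0,\tag{4}$$
$$\sum_t\nu_tu_{it}f(u_t(T))=0\quad(i\in T).\tag{5}$$
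For $T=\varnothing$, this says only that $\sum_t\nu_t=0$. Let $\ell\ge1$, and put $x_t=u_t(T)$.

*Proof of (4).* For $p<\ell$, an $\ell$-fold difference of a polynomial of degree $p$ vanishes, so
$$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}u_t(T')^p=0 .$$
Multiply by $\nu_t$, sum over $t$, and apply the induction hypothesis to the proper subsets. This gives $\sum_t\nu_tx_t^p=0$ for $p<\ell$.

Let $d=\min(\ell,s)$. These identities, together with (1) and (2), show that $\varphi_x$ is orthogonal to $V_{d-1,s-d}$. This space has dimension $r+1$. Lemmas 3 and 4 force $\varphi_x=0$, which is (4).

*Proof of (5).* By (4), the two sides have the same set of values $x_t$. So there are at most $k$ distinct values in total.

Take the alternating sum over the sets $T'$ with $i\in T'\subseteq T$, multiply by $\nu_tu_{it}$, and argue as before. This proves (5) for $f(z)=z^p$ with $0\le p\le\ell-2$. If $\ell>s$, this covers all polynomials of degree less than $s$. If $\ell\le s$, then (3) also gives (5) for $f(z)=1/(z+q)$ with $0\le q\le s-\ell$. By partial fractions, (5) then holds for all
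$$f(z)=\frac{P(z)}{z(z+1)\cdots(z+s-\ell)},\qquad\deg P<s .$$
In either case, these functions can take arbitrary values at $k$ distinct positive points. Hence (5) holds for every $f$, and the induction is complete.

Taking $f(z)=1/z$ on $(0,\infty)$ in (5) shows that the mixtures agree on every slate.

Finally, suppose $w$ is separating, and take $T=[n]$. Then $x_1,\dots,x_k$ are distinct. By (4), each of these values is taken by exactly one component of $\mathcal B$, which has the same mixing weight. Applying (5) to the indicator of that value shows that the two components give the same weight to every item. □

The theorem can be applied to the sub-universe $T\cup U$, where $U$ is any fixed set of $(r+2)4^k+1$ items. Thus an exact query to a slate $T$ of constant size can be replaced by constantly many queries to slates of size at most $r+2$.

The second statement does need some hypothesis. Let $\mathcal A$ be uniform over the twelve even assignments of the weights $1,2,3,4$ to four items, and let $\mathcal B$ use the odd assignments. Give all other items weight 1. For any $i\in T$, two of the four items lie in the same part of the partition $\{i\}$, $T\setminus\{i\}$, $[n]\setminus T$. Swapping their weights shows that $D^{\mathcal A}_T(i)=D_T^{\mathcal B}(i)$.

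### 6.3. Approximate Answers

**Theorem 11.** *For every $\mu$ there is a constant $C$ such that, whenever $2k\le c\le n$, any two $\mu$-MNLs satisfy*
$$\delta_n\le C\,\frac nc\,\delta_c^{1/(r+1)}.$$

Consequently, suppose that all slates of size at most $c$ are known to within $\frac12(\varepsilon c/(Cn))^{r+1}$. Then any $\mu$-MNL consistent with these estimates is within $\varepsilon$ of the truth on every slate. For constant $\varepsilon<\varepsilon_\mu/2$, this matches Theorem 7 up to a constant factor.

The proof uses two lemmas. The first is a quantitative use of cloning.

**Lemma 12.** *Suppose $\delta_m\le\delta$. Given a slate $S$, take $H$ from Lemma 9 with $s=m$, and rescale so that $u_t(H)=1$ for all $t$. Then $u_{jt}\le1$ for all $j\in S$. Moreover, for $i\in S$, $0\le p\le m$, and $j_1,\dots,j_p\in S\setminus H$ not necessarily distinct,*
$$\Bigl|\sum_t\nu_tu_{it}u_{j_1t}\cdots u_{j_pt}\Bigr|\le C\delta.$$

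*Proof.* Lemma 9(a) gives $u_{jt}\le1$. It also reduces the second claim to the case $i\in H$.

A list of at most $m$ distinct items of $S$ has $|G|\le m^m\delta$. By Lemma 9(b), it follows that $|G|\le C\delta$ for every list of at most $m$ items of $S$ that repeats no item of $H$.

For $q\in\{0,\dots,m-1\}^p$, let $\Lambda_q$ consist of $i$, then the rest of $H$, and then $q_l$ copies of $j_l$ for each $l$. Its length is at most $C$. On the sublists that keep the first entry, $G$ is a polynomial of degree at most $m-1$ in the indicators of the other entries. By inclusion–exclusion, its multilinear coefficients are signed sums of its values on sublists of length at most $m$. Hence $|G(\Lambda_q)|\le C\delta$.

Now $G(\Lambda_q)=\Gamma(q)$, where $\Gamma$ is the polynomial of degree at most $m-1$ defined by
$$\frac{\Gamma(q)}{\prod_t\bigl(1+\sum_lq_lu_{j_lt}\bigr)}=\sum_t\frac{\nu_tu_{it}}{1+\sum_lq_lu_{j_lt}} .$$
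By interpolation on the grid, the coefficients of $\Gamma$ are at most $C\delta$ in absolute value.

Compare the coefficients of $q_1\cdots q_p$ in the Taylor expansions of the two sides at 0. On the left, the coefficient is at most $C\delta$ in absolute value, because all $u_{j_lt}\le1$. On the right, it equals $(-1)^pp!\sum_t\nu_tu_{it}u_{j_1t}\cdots u_{j_pt}$. □

The second lemma says that when $r+1$ moments nearly agree, a polynomial of degree at most $r+1$ nearly vanishes at all $2k$ atoms.

**Lemma 13.** *Let $x\in[0,1]^m$, $N\ge1$, and $\delta>0$, and suppose that $\eta=N^{r+1}\delta\le1$. If $|\sum_t\nu_tx_t^p|\le\delta$ for $1\le p\le r+1$, then there is a multiset $R\subset[0,1]$ of size at most $r+1$ such that*
$$\prod_{\rho\in R}\frac{|x_t-\rho|}{\rho+1/N}\le C\eta^{1/(r+1)}\qquad\text{for all }t\in[m].$$

*Proof of Theorem 11.* Fix a slate and a subset of it. Split the subset, and its complement in the slate, into groups of at most $\lfloor c/m\rfloor$ items, using $N\le Cn/c$ groups in total. Merge each group into one item by adding its weights. A slate of at most $m$ merged items corresponds to an original slate of size at most $c$.

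It therefore suffices to prove the following. If $\delta>0$, $\delta_m\le\delta$, $|S|=N$, and $I\subseteq S$, then
$$|D_S^{\mathcal A}(I)-D_S^{\mathcal B}(I)|\le CN\delta^{1/(r+1)}.$$

Choose $H$ and rescale as in Lemma 12. Put $x_t=u_t(S\setminus H)/N\in[0,1]$ and $\beta_t=u_t(I)$. Then $0\le\beta_t\le u_t(S)=1+Nx_t$.

Expanding $x_t^p$ and applying Lemma 12 gives $|\sum_t\nu_tu_{it}x_t^p|\le C\delta$ for $i\in S$ and $0\le p\le r+1$. Summing over $i\in H$, and separately over $i\in I$, we get
$$\Bigl|\sum_t\nu_tx_t^p\Bigr|\le\delta',\qquad\Bigl|\sum_t\nu_t\beta_tx_t^p\Bigr|\le N\delta',\tag{6}$$
where $\delta'=C\delta$.

Let $\eta=N^{r+1}\delta'$. If $\eta>1$, the desired bound is trivial. Otherwise, take $R$ from Lemma 13 and set
$$P(z)=\prod_{\rho\in R}\frac{\rho-z}{\rho+1/N}.$$
The coefficients of $P$ are at most $CN^{r+1}$ in absolute value, and $P(-1/N)=1$. Dividing $1-P$ by $z+1/N$ and then by $N$, we obtain
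$$1=(1+Nz)Q(z)+P(z),$$
where $Q$ has degree at most $r$ and coefficients at most $CN^r$ in absolute value. Therefore
$$D_S^{\mathcal A}(I)-D_S^{\mathcal B}(I)=\sum_t\frac{\nu_t\beta_t}{1+Nx_t}=\sum_t\nu_t\beta_tQ(x_t)+\sum_t\nu_t\frac{\beta_t}{1+Nx_t}P(x_t).$$
In absolute value, the first sum on the right is at most $C\eta$ by (6), and the second is at most $C\eta^{1/(r+1)}$ by Lemma 13. Since $\eta\le1$, the total is at most $CN\delta^{1/(r+1)}$. □

### 6.4. Constructing the Polynomial

*Proof of Lemma 13.* Write $\varphi=\varphi_x$ and $E_\rho(z)=|z-\rho|/(\rho+1/N)$. Note that $E_\rho(z)\le N$ for $z,\rho\in[0,1]$.

*Step 1: intervals.* Start with the connected components of the union of $\{x_1,\dots,x_m\}$ and the closure of $\{\varphi\ne0\}$. While some interval is longer than the gap between it and the next interval to its right, replace these two intervals by their convex hull. Let $J_1<\dots<J_b$ be the result, and let $\lambda_l$ be the left endpoint of $J_l$. These intervals satisfy the hypotheses of Lemma 3. Define $\sigma_l$ and $M$ as there.

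There are fewer than $m$ merges, and each at most doubles the total length of the two intervals involved. Also, $\varphi$ has at most $m$ nonzero steps, and its values are differences of subset sums of $\mu$. So each $J_l$ of positive length contains a subinterval of length at least $|J_l|/C$ on which $|\varphi|\ge1/C$.

Rescale this subinterval to $[0,1]$, and use the equivalence of norms on polynomials of degree at most $r$. For every such polynomial $W$, we obtain
$$|J_l|\max_{J_l}|W|\le C\int|\varphi W|.\tag{7}$$
This is trivially true when $J_l$ is a point.

In each $J_l$, choose $\sigma_l$ *crossing points* that divide it into pieces on which $\varphi$ is alternately nonnegative and nonpositive. Label the pieces with these signs. A one-point interval receives an arbitrary sign. Let $R_0$ consist of all the crossing points and all the $\lambda_l$, so that $|R_0|=M$.

*Step 2: a bound at each atom.* Fix a coordinate $z=x_t$, and let $J_l$ contain it. Each other interval $J_{l'}$ has an adjacent gap on the side facing $J_l$. If the two pieces bordering this gap have opposite signs, *mark* the endpoint of $J_{l'}$ that faces $J_l$. Let $U$ be the set of indices $l'\ne l$ that receive no mark.

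Let $W$ be the monic polynomial whose roots are the crossing points and the marked points. Then $\varphi W$ has constant sign, and $\deg W=M-1-|U|$.

We claim that $\deg W\le r$. This is clear if $M\le r+1$. Otherwise, Lemma 3 says that every $\sigma_{l'}$ is odd, so no interval is a point. In that case $\deg W$ equals the number of sign changes of $\varphi$, which is at most $r$.

An antiderivative of $W$ thus has degree at most $r+1$ and bounded coefficients. By (1) and the hypothesis, $\int|\varphi W|=|\int\varphi W|\le C\delta$. Since $W$ is monic and $|J_l|\le 1$, we also have $\max_{J_l}|W|\ge|J_l|^r/C$ when $|J_l|>0$. So (7) gives
$$|z-\lambda_l|\,|W(z)|\le C\delta\qquad\text{and}\qquad|J_l|^{r+1}\le C\delta.\tag{8}$$
The second bound holds for every $l$, because every interval contains a coordinate of $x$.

If $\tau$ is the marked endpoint of $J_{l'}$, then $|z-\lambda_{l'}|\le2|z-\tau|$. Indeed, for $l'>l$ we have $\tau=\lambda_{l'}$, and for $l'<l$ the interval $J_{l'}$ is no longer than the gap that follows it.

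Let $R_U=\{\lambda_{l'}:l'\in U\}$. The first bound in (8) now gives $\prod_{\rho\in R_0\setminus R_U}|z-\rho|\le C\delta$. Hence
$$\prod_{\rho\in R_0}E_\rho(z)\le C\delta N^{M-|U|}\prod_{\rho\in R_U}E_\rho(z).\tag{9}$$

*Step 3: the choice of $R$.* If $M\le r+1$, take $R=R_0$. The right side of (9) is at most $C\delta N^M\le C\eta$, as required.

Otherwise, $M=r+2$ and every $\sigma_l$ is odd. In particular, $r\ge1$ and $J_1$ contains a crossing point $\tau_1$. Take $R=R_0\setminus\{\lambda_1\}$.

Every $\rho\in R_0$ satisfies $\rho\ge\lambda_1$. So $E_\rho(z)\le E_{\lambda_1}(z)$ if $\rho\le z$, while $E_\rho(z)\le1$ if $\rho>z$. Also, $U$ is non-empty, since $\deg W\le r=M-2$. In (9), bound one factor from $R_U$ by $\max\{1,E_{\lambda_1}(z)\}$ and the others by $N$. This gives
$$E_{\lambda_1}(z)\prod_{\rho\in R}E_\rho(z)\le C\eta\max\{1,E_{\lambda_1}(z)\}.$$

If $E_{\lambda_1}(z)\ge\sqrt\eta$, the product over $R$ is therefore at most $C\sqrt\eta\le C\eta^{1/(r+1)}$.

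If $E_{\lambda_1}(z)<\sqrt\eta$, every factor of that product is at most 1, so it suffices to bound the factor of $\tau_1$. When $\tau_1\le z$, this factor is at most $\sqrt\eta$. When $\lambda_1\le z<\tau_1$, it is at most $N|J_1|$, which is at most $C\eta^{1/(r+1)}$ by (8). □

## 7. Conclusions

For mixtures of MNLs with known mixing weights, the integer $\mathrm{alt}(\mu)$ fixes both the slate size needed on large universes and the accuracy needed to extrapolate from small slates. The uniform mixture is the unique best case for both. An arbitrarily small change in its mixing weights can raise the slate size from $k+1$ to $2k$, and the accuracy exponent from $k$ to $2k-1$.

Two questions remain open. We do not know whether the first statement of Theorem 10 holds without the assumption $n>(r+2)4^k$. We also do not know whether a learning algorithm can match the sample bound of Corollary 8 up to logarithmic factors, as is the case for a single MNL and slates of size 2.
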